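# A short proof of convergence for the multiple birth-and-death dynamics in continuum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the main theorem of Descombes, Minlos and Zhizhina on the discretized birth-and-death dynamics of hard-core discs in a bounded domain. The energy is smooth, with finitely many global minima, all non-degenerate. When first the step tends to zero, then the time to infinity, and then the temperature to zero, the law of the chain converges weakly to a measure on the minima with the fewest discs. The proof allows any initial measure, and it also gives an explicit regime in which the three limits can be taken together. An example shows that the original relation between step and temperature does not suffice for such a joint limit.

**Key-words:** birth-and-death dynamics, Gibbs measure, Doeblin condition, Laplace method

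## 1 Introduction

We study the Markov chain introduced by Descombes, Minlos and Zhizhina [1] for extracting objects from images. A state of the chain is a configuration of discs, and in one step several discs may die and several may be born. The chain depends on an energy $H$, an inverse temperature $\beta$ and a discretization step $\delta$. The main theorem of [1] identifies the limit of its law after $[t/\delta]$ steps as $\delta\to0$, $t\to\infty$ and $\beta\to\infty$.

We show the following:

1) for a bounded energy and fixed $\beta$, this law is within $O(e^{-ct}+\delta)$ of the Gibbs measure in total variation, for some $c>0$ and uniformly in the initial measure;

2) if the energy is also smooth, with finitely many global minima, all non-degenerate, then the law converges weakly to a measure on the minima with the fewest discs. This holds for the limits taken in the order above, and for joint limits under explicit conditions on $t$ and $\delta$.

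The printed statement in [1] needs two clarifications. It does not specify the order of the limits, and it speaks of bounded test functions. Its proof treats the iterated limit and continuous test functions, and our main theorem contains that result in full. Section 6 shows that the statement becomes false if either the joint limit or the test function is left as unrestricted as the printed wording allows.

The proof in [1] passes through the continuous-time process. It studies the semigroup in $L_2$, invokes Preston's ergodic theorem [2] and a semigroup approximation theorem, and estimates each term in an expansion of the transition operator. We need none of these steps. Instead, we discard positive terms from the transition operator in two ways.

- Keeping the transitions with at most one event shows that the Gibbs measure is invariant up to $O(\delta^2)$. Conservation of mass controls all other transitions, so they are never estimated.
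- Keeping the transitions without births shows that, after about $1/\delta$ steps, the configuration is empty with a probability bounded below uniformly in $\delta$.

A geometric series then gives 1), and Laplace's method gives 2). No result of [1] or of the other references is assumed.

The general tools are classical. Returns to the empty configuration underlie the ergodic theory of spatial birth-and-death processes [2, 3, 4], and van Lieshout [5] studied their annealing in total variation in continuous time. Combining Doeblin's contraction with a one-step error is standard in the perturbation theory of Markov chains; see [6] and [7, Proposition 3]. For zero-temperature limits by Laplace's method, see Hwang [8].

Among later works on this discretization, [9] proves a generator estimate for an infinite-volume variant by bounding separately the terms with no, one and several births. Zhizhina and Descombes [10] give a relation between the cooling parameters which guarantees convergence. We know [10] only from its abstract, and claim no priority for the existence of such a relation. The contribution here is the short argument, together with the example of Section 6.

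## 2 Description of the model

### 2.1 Configuration space

Let $V\subset\mathbb R^2$ be a bounded open domain of area $|V|$, and let $\epsilon>0$. A configuration is a finite set $\gamma\subset V$ of disc centres with mutual distances at least $\epsilon$. We write $\Gamma$ for the space of configurations, and $\Gamma_n$ for the stratum of those with $n$ points. There is an $N$ such that $|\gamma|\le N$ for all $\gamma\in\Gamma$. As a topological space, $\Gamma$ is the disjoint union of its strata.

For $\eta\in\Gamma$, let $V_k(\eta)$ be the set of $(y_1,\dots,y_k)\in V^k$ whose entries are at distance at least $\epsilon$ from each other and from $\eta$. Put $V(\eta)=V_1(\eta)$. The Lebesgue–Poisson measure $\lambda$ is the finite measure given by
$$
\int f\,d\lambda=f(\emptyset)+\sum_{n=1}^N\frac1{n!}\int_{V_n(\emptyset)}f(\{x_1,\dots,x_n\})\,dx_1\cdots dx_n .
$$
By symmetry and the identity $n/n!=1/(n-1)!$, every bounded measurable $G$ satisfies
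$$
\int\sum_{x\in\gamma}G(\gamma\setminus x,x)\,d\lambda(\gamma)=\int\!\!\int_{V(\eta)}G(\eta,y)\,dy\,d\lambda(\eta). \tag{1}
$$

Let $B(\Gamma)$ be the space of bounded measurable functions with the supremum norm. For a finite signed measure $\sigma$ we write $\langle f\rangle_\sigma=\int f\,d\sigma$ and $\|\sigma\|=\sup_{\|f\|\le1}|\langle f\rangle_\sigma|$. A Markov operator $K$ acts on measures by $\langle f\rangle_{\sigma K}=\langle Kf\rangle_\sigma$. It increases neither of these two norms.

### 2.2 Energy function

The energy $H$ satisfies $H(\emptyset)=0$. On $\Gamma_n$ it is given by a symmetric function $H_n$, smooth near each point of $V_n(\emptyset)$ and continuous on the closure of this set. In particular $H$ is bounded. We set
$$
b=\sup_{\gamma,\ x\in\gamma}\big(H(\gamma)-H(\gamma\setminus x)\big),\qquad
h=\sup_{\gamma,\ x\in\gamma}\big|H(\gamma)-H(\gamma\setminus x)\big| .
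$$
For a fixed activity $z>0$, the Gibbs measure $\mu_\beta$ is the probability measure with density
$$
p(\gamma)=Z_\beta^{-1}z^{|\gamma|}e^{-\beta H(\gamma)}
$$
with respect to $\lambda$. Let $\bar H$ be the minimum of $H$ on the compact closure of $\Gamma$, and let $T$ be the set where it is attained.

## 3 Convergence of measures

The assumptions of [1] are as follows.

**(A1)** The set $T$ is finite and contained in $\Gamma$.

**(A2)** For each non-empty $\bar\gamma\in T$, an ordering $\bar x\in\mathbb R^{2n}$ of its $n$ points is a critical point of $H_n$ with positive definite Hessian $A$.

For such a configuration we define
$$
W(\bar\gamma)=\int_{\mathcal C}e^{-u\cdot Au/2}\,du,\qquad
\mathcal C=\{u\in\mathbb R^{2n}:\ (u_i-u_j)\cdot(\bar x_i-\bar x_j)>0\text{ whenever }|\bar x_i-\bar x_j|=\epsilon\}.
$$
The cone $\mathcal C$ is open and contains $\bar x$, so $0<W(\bar\gamma)<\infty$. If no two centres are at distance exactly $\epsilon$, then $W(\bar\gamma)=(2\pi)^n(\det A)^{-1/2}$. We also put $W(\emptyset)=1$.

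Let $n_0$ be the least number of points in an element of $T$, and let $T_*=T\cap\Gamma_{n_0}$. We denote by $\mu_\infty$ the probability measure on $T_*$ with weights proportional to $W$.

**Theorem 1.** *Assume (A1) and (A2). If $F\in B(\Gamma)$ is continuous at the points of $T_*$, then $\langle F\rangle_{\mu_\beta}\to\langle F\rangle_{\mu_\infty}$ as $\beta\to\infty$.*

**Proof.** We have $\langle F\rangle_{\mu_\beta}=I(F)/I(1)$, where
$$
I(F)=\int F(\gamma)\,z^{|\gamma|}e^{-\beta(H(\gamma)-\bar H)}\,d\lambda(\gamma).
$$
If $\emptyset\in T$, it contributes $F(\emptyset)$ to $I(F)$. Around each non-empty $\bar\gamma\in T$, take the neighbourhood formed by the configurations with an ordering $\bar x+v$, $|v|<\rho$. For small $\rho$ these neighbourhoods are disjoint, and on each of them $H_n(\bar x+v)-\bar H\ge c|v|^2$ with $c>0$. There $\lambda$ is the measure $dv$, because the $n!$ orderings cancel the factor $1/n!$.

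On the rest of $\Gamma$, compactness gives $H-\bar H\ge c'>0$. This part contributes $O(e^{-c'\beta})$.

After the substitution $v=u/\sqrt\beta$, the neighbourhood of $\bar\gamma$ contributes
$$
\Big(\frac z\beta\Big)^{n}\int_{D_\beta}F(\bar x+u/\sqrt\beta)\,e^{-\beta(H_n(\bar x+u/\sqrt\beta)-\bar H)}\,du ,
$$
where $D_\beta$ is the rescaled neighbourhood. Outside finitely many hyperplanes, the indicator of $D_\beta$ tends to that of $\mathcal C$. The integrand is dominated by $\|F\|e^{-c|u|^2}$, so the integral is bounded. For $\bar\gamma\in T_*$ it tends to $F(\bar\gamma)W(\bar\gamma)$, by Taylor's formula and dominated convergence. Hence
$$
(\beta/z)^{n_0}I(F)\longrightarrow\sum_{\bar\gamma\in T_*}F(\bar\gamma)W(\bar\gamma).
$$
Dividing by the same limit for $F=1$ completes the proof. ∎

Being the weak limit of $\mu_\beta$, the measure $\mu_\infty$ is the one in the main theorem of [1].

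## 4 Birth and death rates

A point $x\in\gamma$ has death rate $a_x=a_x(\gamma)=e^{\beta(H(\gamma)-H(\gamma\setminus x))}$, and births have intensity $z$. On $B(\Gamma)$ we define
$$
(Jf)(\gamma)=\sum_{x\in\gamma}a_xf(\gamma\setminus x)+z\int_{V(\gamma)}f(\gamma\cup y)\,dy,\qquad q=J1,\qquad Lf=Jf-qf .
$$
The operator $L$ is bounded, since
$$
0\le q\le R:=Ne^{\beta h}+z|V| .
$$

**Theorem 2.** *For every $f\in B(\Gamma)$ we have $\langle Lf\rangle_{\mu_\beta}=0$.*

**Proof.** The rates satisfy the detailed balance relation $p(\gamma)a_x(\gamma)=z\,p(\gamma\setminus x)$. Thus (1), applied to $G(\eta,y)=z\,p(\eta)\big(f(\eta)-f(\eta\cup y)\big)$, reads
$$
\int\sum_{x\in\gamma}a_x\big(f(\gamma\setminus x)-f(\gamma)\big)\,d\mu_\beta(\gamma)
=-\int z\int_{V(\eta)}\big(f(\eta\cup y)-f(\eta)\big)\,dy\,d\mu_\beta(\eta).
$$
This is the assertion. ∎

## 5 Approximation process

One step of the chain has two stages. First, the points $x\in\gamma$ survive independently, with probabilities $s_x=1/(1+\delta a_x(\gamma))$. Then a Poisson configuration of intensity $z\delta$, conditioned to respect the hard core, is added to the set $\eta$ of survivors. The transition operator $P=P_{\beta,\delta}$, which is formula (18) of [1], is
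$$
(Pf)(\gamma)=\sum_{\eta\subset\gamma}\ \prod_{x\in\eta}s_x\prod_{x\in\gamma\setminus\eta}(1-s_x)\ \frac1{\Xi(\eta)}\sum_{k\ge0}\frac{(z\delta)^k}{k!}\int_{V_k(\eta)}f(\eta\cup\{y_1,\dots,y_k\})\,dy . \tag{2}
$$
For $k=0$ the integral means $f(\eta)$. Since $V_k(\eta)\subset V(\eta)^k$, the normalizing factor satisfies
$$
\Xi(\eta)=\sum_{k\ge0}\frac{(z\delta)^k}{k!}|V_k(\eta)|\le e^{z\delta|V(\eta)|}. \tag{3}
$$
We put
$$
\alpha=e^{-2z|V|}(1+e^{\beta h})^{-N}\in(0,1).
$$
Neither $\alpha$ nor $R$ depends on $\delta$.

**Theorem 3.** *Let $H$ be bounded and measurable, and let $\beta>0$, $t\ge0$.*

*1) As $\delta\to0$, the operators $P^{[t/\delta]}$ converge in norm to $e^{tL}$.*

*2) For every probability measure $\nu$ on $\Gamma$ and every $\delta\in(0,1]$,*
$$
\big\|\nu P^{[t/\delta]}-\mu_\beta\big\|\le2(1-\alpha)^{[t/2]}+\frac{4R^2}{\alpha}\,\delta . \tag{4}
$$

Appendix A contains the proof. Part 1) is needed only to know that the innermost limit below exists.

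**Main theorem.** *Assume (A1) and (A2). Let $\nu$ be any probability measure on $\Gamma$, and let $F\in B(\Gamma)$ be continuous at the points of $T_*$. Then*
$$
\lim_{\beta\to\infty}\ \lim_{t\to\infty}\ \lim_{\delta\to0}\ \langle F\rangle_{\nu P_{\beta,\delta}^{[t/\delta]}}=\langle F\rangle_{\mu_\infty}. \tag{5}
$$
*The two inner limits may be replaced by the joint limit $t\to\infty$, $\delta\to0$. All three limits may be taken together, provided that*
$$
t\,e^{-Nh\beta}\to\infty,\qquad \delta\,e^{(N+2)h\beta}\to0 . \tag{6}
$$

**Proof.** Fix $\beta$. The limit in $\delta$ exists by part 1) of Theorem 3. The right-hand side of (4) tends to zero as $\delta\to0$ and $t\to\infty$, whether successively or jointly. So the inner limits give $\langle F\rangle_{\mu_\beta}$, and Theorem 1 yields (5).

For the last assertion, note that $\alpha\ge2^{-N}e^{-2z|V|}e^{-Nh\beta}$ and $R\le(N+z|V|)e^{h\beta}$. Under (6) we therefore have $\alpha[t/2]\to\infty$ and $\delta R^2/\alpha\to0$. The right-hand side of (4) again tends to zero, and Theorem 1 applies. ∎

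**Remark.** In the notation of [1], the measure $\nu P^n$ is $S_{\beta,\delta}(n)\nu$. The statement there assumes that $\nu$ has a bounded density with respect to $\lambda$, and that
$$
\delta e^{\beta b}\le\mathrm{const}. \tag{7}
$$
We do not use the first assumption. The second eventually holds by itself, both in (5) and under (6). The remark following the main theorem of [1] asks for a relation between $t$ and $\beta$. Condition (6) gives a sufficient one, with a smaller step than (7) requires. We do not claim that its exponents are optimal.

## 6 Necessity of the restrictions

### 6.1 Test functions

Some continuity of $F$ is needed whenever $n_0>0$. Indeed, let $F$ be the indicator of $T_*$. Since $\lambda(T_*)=0$, the inner limits in (5) give $\mu_\beta(T_*)=0$ for every $\beta$. On the other hand, $\mu_\infty(T_*)=1$.

### 6.2 Joint limits

Relation (7) does not guarantee the joint limit, however fast $t$ grows with $\beta$.

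**Theorem 4.** *There are a model satisfying (A1) and (A2) with $b=1$, a probability measure $\nu$ with bounded density, and a bounded continuous $F\ge0$ with $\langle F\rangle_{\mu_\infty}=1$, such that for $\delta=e^{-\beta b}$*
$$
\sup_{n\ge0}\ \langle F\rangle_{\nu P^n}=O(e^{-\beta})\qquad\text{as }\beta\to\infty .
$$

The model is constructed in Appendix B. Its optimal pair of discs can vanish in a single step, which makes the pair less stable than a single disc of higher energy. This theorem plays no part in the proof of the main theorem.

## 7 Conclusion

At fixed temperature, the approach of the discretized dynamics to equilibrium follows from two lower bounds on its transition operator. Both need only a bounded energy and a bounded number of discs. Smoothness and non-degeneracy are used only to identify the zero-temperature limit. We have not determined the largest step, as a function of $\beta$, for which a joint limit is possible.

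## Appendix A. Proof of Theorem 3

### Transitions with at most one event

The first lemma is a quantitative form of Theorem 5 of [1].

**Lemma 1.** $\ \|P-I-\delta L\|\le2\delta^2R^2$.

**Proof.** Let $f\ge0$ and $w=\prod_{x\in\gamma}s_x$. In (2), keep only the terms with no event, one death alone, or one birth alone. Since $1-s_x=\delta a_xs_x$, this gives
$$
(Pf)(\gamma)\ge\frac{w}{\Xi(\gamma)}f(\gamma)+\delta\sum_{x\in\gamma}\frac{w}{\Xi(\gamma\setminus x)}\,a_xf(\gamma\setminus x)+\delta\,\frac{w}{\Xi(\gamma)}\,z\int_{V(\gamma)}f(\gamma\cup y)\,dy .
$$
We have $w\ge e^{-\delta\sum_xa_x}$. Together with (3), this gives $w/\Xi(\gamma)\ge e^{-\delta q(\gamma)}\ge1-\delta q(\gamma)$, and also $w/\Xi(\eta)\ge e^{-\delta R}$ for every $\eta$. Hence
$$
Pf\ge Mf:=(1-\delta q)f+\delta e^{-\delta R}Jf .
$$
Thus both $P-M$ and $I+\delta L-M=\delta(1-e^{-\delta R})J$ preserve positivity. Because $P1=(I+\delta L)1=1$, they map the constant $1$ to the same function,
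$$
\delta(1-e^{-\delta R})\,q\le\delta^2R^2 .
$$
A positivity-preserving operator $S$ on $B(\Gamma)$ has norm $\|S1\|$. So each of the two operators has norm at most $\delta^2R^2$, and their difference is $P-I-\delta L$. ∎

### Transitions without births

Let $0<\delta\le1$ and $m=\lceil1/\delta\rceil$, so that $1\le m\delta\le2$.

**Lemma 2.** $\ P^m(\gamma,\{\emptyset\})\ge\alpha$ *for every* $\gamma\in\Gamma$.

**Proof.** For $u\in[0,1]$ put $g_u(\gamma)=(1-u)^{|\gamma|}$, with $0^0=1$. Then $g_1$ is the indicator of $\{\emptyset\}$. Every survival probability satisfies $s_x\le s:=1/(1+\delta e^{-\beta h})$. Keeping only the terms with $k=0$ in (2), and using (3), we get
$$
(Pg_u)(\gamma)\ge e^{-z\delta|V|}\prod_{x\in\gamma}\big(1-s_x+s_x(1-u)\big)\ge e^{-z\delta|V|}\,g_{su}(\gamma).
$$
Iterating $m$ times from $u=1$ gives $P^mg_1\ge e^{-2z|V|}(1-s^m)^N$. By Bernoulli's inequality, $s^{-m}\ge1+m\delta e^{-\beta h}\ge1+e^{-\beta h}$. Hence $1-s^m\ge(1+e^{\beta h})^{-1}$. ∎

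### End of the proof

1) If $\delta R\le1$, then $I+\delta L=(1-\delta q)I+\delta J$ is a Markov operator. Telescoping and Lemma 1 give
$$
\big\|P^{[t/\delta]}-(I+\delta L)^{[t/\delta]}\big\|\le2t\delta R^2 .
$$
Since $L$ is bounded, $(I+\delta L)^{[t/\delta]}\to e^{tL}$ in norm as $\delta\to0$.

2) Theorem 2 and Lemma 1 give $\|\mu_\beta P-\mu_\beta\|\le2\delta^2R^2$. By telescoping,
$$
\|\mu_\beta P^m-\mu_\beta\|\le2m\delta^2R^2\le4\delta R^2 .
$$
By Lemma 2 we can write $P^mf=\alpha f(\emptyset)+(1-\alpha)Kf$, where $K$ is a Markov operator. So any two probability measures $\sigma,\sigma'$ satisfy
$$
\|\sigma P^m-\sigma'P^m\|\le(1-\alpha)\|\sigma-\sigma'\| . \tag{8}
$$
Taking $\sigma'=\mu_\beta$, we obtain
$$
\|\sigma P^m-\mu_\beta\|\le(1-\alpha)\|\sigma-\mu_\beta\|+4\delta R^2 .
$$
Write $[t/\delta]=km+j$ with $0\le j<m$. Then $k=[t/(m\delta)]\ge[t/2]$. Apply the last inequality $k$ times, starting from $\sigma=\nu P^j$, for which $\|\sigma-\mu_\beta\|\le2$. Summing the geometric series gives (4). ∎

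## Appendix B. Proof of Theorem 4

Let $V$ be the open unit disc, $\epsilon=9/5$ and $z=1$. Among any three points of $V$, two are at distance at most $\sqrt3<\epsilon$, so a configuration has at most two points. A point of $C=\{|x|<4/5\}$ is closer than $\epsilon$ to every point of $V$, so it can only occur alone. We regard $C$ as a subset of $\Gamma_1$, and let $\nu$ be the uniform distribution on it.

With $v=(0.95,0)$, define
$$
H(\{x\})=-5,\qquad H(\{x,y\})=-6+\kappa\big(|x-v|^2+|y+v|^2\big)\big(|x+v|^2+|y-v|^2\big),
$$
where $\kappa>0$ is chosen so that $\sup_{\Gamma_2}H=-4$. The only global minimum is $\{v,-v\}$, and its Hessian is $16\kappa|v|^2$ times the identity. So (A1) and (A2) hold, and $b=1$. Let $F$ be the indicator of $\Gamma_2$. It is continuous, and $\langle F\rangle_{\mu_\infty}=1$.

Take $\delta=e^{-\beta}$. A lone point dies with a probability $d\le e^{-6\beta}$ which does not depend on its position. Each point of a pair dies with probability at least $e^{-2\beta}/2$.

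By (8) and Banach's fixed point theorem, $P^m$ has a unique invariant probability measure $\omega$. The measure $\omega P$ is also invariant under $P^m$, so $\omega P=\omega$. Let $\theta$ be the probability, for a configuration with law $\omega$, that the death stage leaves no survivors. Then
$$
\theta>0,\qquad\theta\ge\tfrac14e^{-4\beta}\,\omega(\Gamma_2).
$$

A step ends in a Borel set $D\subset C$ in exactly two ways. Either it starts in $D$ and the point survives, or there are no survivors and a single point is born, in $D$. Therefore
$$
\omega(D)=(1-d)\,\omega(D)+\frac{\theta\delta|D|}{\Xi(\emptyset)} .
$$
So the restriction of $\omega$ to $C$ is a positive multiple of $\nu$. Moreover, by (3),
$$
\omega(C)=\frac{\theta\delta|C|}{d\,\Xi(\emptyset)}\ge\frac{|C|}{4e^{|V|}}\,e^{\beta}\,\omega(\Gamma_2).
$$
The inequality $\nu\le\omega/\omega(C)$ is preserved by $P$. Hence, for every $n$,
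$$
\langle F\rangle_{\nu P^n}\le\frac{\omega(\Gamma_2)}{\omega(C)}\le\frac{4e^{|V|}}{|C|}\,e^{-\beta}. \qquad ∎
$$
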